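# Response-Aided Representatives and the Sample Size Needed for Link Function Selection

Claude

*Autonomous unpublished manuscript*

## 1. Link Function Selection with Many Covariates

A representative approach replaces each block of a large dataset by one weighted data point [1]. Zheng, Li and Yang [2] split the blocks according to the responses and the current linear predictor. They applied the resulting RASMR algorithm to the choice among the logit, probit, complementary log–log (cloglog) and cauchit links. In their simulations it identified the link as reliably as the full data, while divide-and-conquer with majority voting sometimes failed (Tables S2 and S3 of [2]). Their theory requires the blocks to shrink to points, which is out of reach with many covariates. Two questions remain. How many observations does link selection need? How many more does it need if only a few representatives are kept?

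We answer both questions, up to constant factors, for independent observations from the model

$$P(y_i=1\mid X_i)=G(\alpha+X_i^T\beta),\qquad X_i\sim N_p(0,I_p),\quad y_i\in\{-1,1\},\quad p\ge2. \tag{1}$$

Both $\alpha$ and $\beta$ are unknown, and no sparsity is assumed. Theorem 2 gives the sample size for every pair of response curves in a nonparametric class. It also shows that $O(\log N)$ response-aided representatives attain this sample size, so that no procedure using all $N$ observations can save more than a constant factor.

For the commonly used links the answer is explicit (Theorem 3). If $\|\beta\|$ is of order $\gamma\le1$, then

$$N\asymp\gamma^{-6}+p^{3/4}\gamma^{-3}$$

observations are necessary and sufficient to choose between logit and probit. Without an intercept, a pilot estimate and four representatives achieve this (Theorem 4). For fixed $\gamma$, the link can therefore be selected from about $p^{3/4}$ observations. At that size the direction of $\beta$ cannot be estimated. The data are also separable, so all links tie under AIC and BIC.

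Chambers and Cox [3] studied the choice between logit and probit with one covariate. Checking a link along the fitted predictor goes back to [4,5], and goodness-of-fit tests under sparsity are given in [6]. For a known link, the signal strength can be estimated without estimating $\beta$ [7,8], even from $O(\sqrt p)$ observations [7]. The closest work is by Sawaya, Uematsu and Imaizumi [9]. They treat the fitted predictor as a noisy version of the true one and estimate the link by deconvolution when $p/N$ tends to a constant. Our upper bounds use the same viewpoint. A lower bound for deconvolution, however, does not cover procedures that use the data in other ways. Our main tool is a general information inequality that covers all procedures (Theorem 1).

The sharp rates below are proved for normal covariates and bounded signal strength. We do not optimize the constants.

## 2. Bounding the Information in the Full Data

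In this section, we state the inequality behind all of our lower bounds. It requires neither normal covariates nor binary responses.

The usual second moment method compares a mixture over the nuisance parameter with one fixed distribution. In link selection both hypotheses are mixtures, and both are far from the model with no signal. We replace this comparison by a prediction problem.

Let $\theta$ have a prior $\sigma$, and let $\phi_{0,\theta}$ and $\phi_{1,\theta}$ be densities of one observation. Put $\phi_{s,\theta}=(1-s)\phi_{0,\theta}+s\phi_{1,\theta}$. Draw $\theta\sim\sigma$, and then draw $O_1,\dots,O_n$ independently from $\phi_{s,\theta}$. Let $Q_s^n$ be their marginal law and $I_n(s)$ its Fisher information about $s\in(0,1)$. Writing $\langle\cdot\rangle$ for the posterior average over $\theta$ given these observations, define

$$v_n(s)=E\int\frac{\langle\phi_{1,\theta}(o)-\phi_{0,\theta}(o)\rangle^2}{\langle\phi_{s,\theta}(o)\rangle}\,do .$$

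This is the information about $s$ in one new observation when the posterior of $\theta$ is held fixed.

**Theorem 1.** *For any prior, any two families of densities and any $n\ge2N$, we have $I_N(s)\le4Nv_n(s)$. Consequently, the total variation distance satisfies*

$$\mathrm{TV}(Q_0^N,Q_1^N)\le\int_0^1\{Nv_n(s)\}^{1/2}\,ds. \tag{2}$$

The proof combines a leave-one-out decomposition in the spirit of Efron and Stein [10] with an averaging over sample sizes similar to that in [11].

## 3. Generating Response-Aided Data Blocks

In this section, we give the general sample size formula and an algorithm that attains it.

Write Model (1) as

$$E(y_i\mid X_i)=f(\theta^TX_i),\qquad \|\theta\|=1, \tag{3}$$

where $f(t)=2G(\alpha+\|\beta\|t)-1$ is the *response curve*. A candidate link corresponds to a set of curves. For two sets $\mathcal A_0,\mathcal A_1$, let $N^*(\mathcal A_0,\mathcal A_1)$ be the least $N$ for which some rule based on the full data names the correct set with probability at least $3/4$, for every $f\in\mathcal A_0\cup\mathcal A_1$ and every $\theta$.

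Let $Z\sim N(0,1)$ and $\|f\|^2=Ef(Z)^2$. Let $a_j(f)=E[f(Z)h_j(Z)]$, where $h_0=1,\ h_1(t)=t,\dots$ are the orthonormal Hermite polynomials. For $|m|\le1$, put

$$T_mf(t)=Ef\big(mt+\sqrt{1-m^2}\,Z\big)=\sum_{j\ge0}m^ja_j(f)h_j(t).$$

Fix $M\ge2$ and $0<\gamma\le1$. We call a set of twice continuously differentiable curves $f:\mathbb R\to[-1,1]$ *regular* if all its members $f,\tilde f$ satisfy the following:

- (C1) $a_1(f)\ge\gamma/M$, $\ \sup|f'|\le M\gamma$ and $\sup|f''|\le M\gamma$.
- (C2) $\|f-\tilde f\|\le M\{|a_0(f-\tilde f)|+|a_1(f-\tilde f)|\}$.

Condition (C2) says that a member is determined by its mean and its average slope. It holds for a single curve, and for the standard links with bounded intercept and slope (see the proof of Theorem 3).

For two curves $f_0\ne f_1$, define

$$q(n)=\frac{n\gamma^2}{n\gamma^2+p},\qquad J(n)=n\sum_{j\ge0}a_j(f_1-f_0)^2\,q(n)^j. \tag{4}$$

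Let $n_*(f_0,f_1)$ be the unique positive solution of $J(n)=1$, and set $n_*(f,f)=\infty$. To interpret (4), note that a pilot direction from $n$ observations has squared correlation about $q(n)$ with $\theta$. Along that direction, the $j$th Hermite coefficient is attenuated by $q(n)^{j/2}$.

**Algorithm 1.** Use three disjoint parts of the data, each of size $n=\lfloor N/3\rfloor$. For a curve $f$, write

$$m_f=\frac{a_1(f)}{\{a_1(f)^2+(p-1)/n\}^{1/2}},\qquad g_f=T_{m_f}f,\qquad e(f)=(a_0(f),a_1(f)).$$

1. Split the first part by the response. From the sizes and means of the two blocks, compute $b=n^{-1}\sum y_iX_i$. For later observations, put $t_i=X_i^Tb/\|b\|$.
2. Split the second part by the response and compute $\hat e=n^{-1}\sum y_i(1,t_i)$.
   - (a) For $j=0,1$, choose $\hat f_j\in\mathcal A_j$ minimizing $\|e(g_f)-\hat e\|$ to within $n^{-1/2}$.
   - (b) Put $D=g_{\hat f_1}-g_{\hat f_0}$. If $\|D\|<n^{-1/2}$, stop and select either set.
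   - (c) Where $|D(t)|\ge\|D\|/2$, let $w(t)$ be $D(t)$ rounded toward zero to a signed power of two. Elsewhere let $w(t)=0$.
3. Split the third part by the values of $(w(t_i),y_i)$. From the block sizes, compute $U=n^{-1}\sum y_iw(t_i)$.
4. Select the $\mathcal A_j$ for which $u_j=E[w(Z)g_{\hat f_j}(Z)]$ is nearer to $U$.

The algorithm reads each observation once. Since $|D|\le2$, it creates $O(\log N)$ blocks, whatever the dimension.

**Theorem 2.** *Let $\mathcal A_0,\mathcal A_1$ be regular. There are constants $c,C>0$, depending only on $M$, with the following properties.*

*(i) If the true curve is $f\in\mathcal A_j$ and $N\ge C\sup_{\tilde f\in\mathcal A_{1-j}}n_*(f,\tilde f)$, then Algorithm 1 is correct with probability at least $3/4$, for every $\theta$.*

*(ii) If $f_0,f_1$ satisfy (C1) and $|f_0|,|f_1|\le1-1/M$, then $N^*(\{f_0\},\{f_1\})\ge c\,n_*(f_0,f_1)$.*

*In particular, if all curves in both sets satisfy $|f|\le1-1/M$, then*

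$$N^*(\mathcal A_0,\mathcal A_1)\asymp\sup_{f_0\in\mathcal A_0,\ f_1\in\mathcal A_1}n_*(f_0,f_1).$$

The constants are uniform in $p$, $\gamma$ and the curves. The theorem thus covers both $N\ll p$ and $N\gg p$.

## 4. More on Commonly Used Link Functions

In this section, we treat the three comparisons made in [2]. Their response curves approach $\pm1$, so the lower bound needs a separate argument. For an inverse link $G$, let

$$\mathcal A(G)=\{\,t\mapsto2G(\alpha+\ell t)-1:\ |\alpha|\le B,\ \ \gamma/B\le\ell\le B\gamma\,\}.$$

From now on $B$ is any fixed number larger than an absolute constant $B_0$, and other constants may depend on $B$.

**Theorem 3.** *Let $k=2$ for the cloglog link, and $k=3$ for the probit and cauchit links. For each of these links $G$, uniformly in $p\ge2$ and $0<\gamma\le1$,*

$$N^*\big(\mathcal A(G_{\rm logit}),\mathcal A(G)\big)\asymp\gamma^{-2k}+(p/\gamma^4)^{k/(k+1)},$$

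*and Algorithm 1 attains this order.*

**Table 1.** Necessary and sufficient sample sizes, up to constant factors.

| Comparison | Sample size | Order for fixed $\gamma$ |
|---|---|---|
| Logit vs. cloglog | $\gamma^{-4}+p^{2/3}\gamma^{-8/3}$ | $p^{2/3}$ |
| Logit vs. probit | $\gamma^{-6}+p^{3/4}\gamma^{-3}$ | $p^{3/4}$ |
| Logit vs. cauchit | $\gamma^{-6}+p^{3/4}\gamma^{-3}$ | $p^{3/4}$ |

The term involving $p$ also matters for massive data. For example, when $k=3$ and $\gamma^{-4}\ll p\ll\gamma^{-12}$, it dominates and the required sample size is much larger than $p$.

For logit versus probit without an intercept, the first two splits of RASMR are already enough. Compute $b=n^{-1}\sum y_iX_i$ from $n$ observations. Split $n$ further observations into four blocks by the sign of $\eta_i=X_i^Tb$ and by $y_i$. The sizes and mean representatives of these blocks determine

$$W=\sin\Big(\frac{\pi}{2n}\sum_i y_i\,\mathrm{sgn}(\eta_i)\Big)-\frac{\sum_i y_i\eta_i}{\sum_i|\eta_i|}.$$

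The two terms are versions of Pearson's tetrachoric and biserial correlations. Under the probit link they estimate the same number, however poor the pilot is.

**Theorem 4.** *Suppose $\alpha=0$ and $X_i\sim N_p(0,\Sigma)$, where $\Sigma$ is unknown with condition number at most $B$. Suppose $\gamma/B\le(\beta^T\Sigma\beta)^{1/2}\le B\gamma$, and the link is logit or probit. Select logit if $W>12/\sqrt n$, and probit otherwise. If $n\ge C(\gamma^{-6}+p^{3/4}\gamma^{-3})$, the error probability is at most $0.22$. No rule based on the full data achieves error $1/4$ with a sample size of smaller order.*

## 5. More on Divide-and-Conquer with Voting

In this section, we show that combining local model comparisons loses more than a constant factor when $p$ is large.

Suppose the data are divided at random into $K$ blocks of equal size. Each block reports a statistic that is unchanged when all its covariate vectors undergo the same rotation. Examples are its maximized likelihoods, information criteria, cross-validation errors and votes.

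**Theorem 5.** *In each comparison of Theorem 3, any rule based on such reports with worst-case error at most $1/4$ requires*

$$N\ge c\min\big\{(Kp/\gamma^4)^{k/(k+1)},\ (p/\gamma^4)^{k/2}\big\}.$$

Until the second term takes over, using $K$ blocks therefore multiplies the dimension in Theorem 3 by at least a constant times $K$. No choice of voting rule removes this loss.

## 6. Proofs and Relevant Lemmas

Throughout, $\Delta=f_1-f_0$, $\delta_j=a_j(\Delta)$ and $\kappa(r)=\sum_j\delta_j^2r^j$. We use the standard identities

$$a_j(f')=\sqrt{j+1}\,a_{j+1}(f),\qquad E[\Delta(\theta^TX)\Delta(\theta'^TX)]=\kappa(\theta^T\theta'),$$

where $\theta,\theta'$ are unit vectors (see Chapter 11 of [12]). The first gives $\mathrm{Var}f(Z)\le\|f'\|^2$.

**Proof of Theorem 1:** Fix $s\in(0,1)$ and consider $n\ge2$ observations. Let $H_i=\partial_s\log\phi_{s,\theta}(O_i)$, which is bounded, and let $S_i=E(H_i\mid O_1,\dots,O_n)$. The score of $Q_s^n$ is $\sum_iS_i$. Bayes' formula gives $ES_i^2=v_{n-1}$. Since conditioning contracts $L^2$ norms, both $v_n$ and $I_n$ are nondecreasing in $n$.

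Write $O_{-i}$ for the observations other than $O_i$. Because $E(H_i\mid\theta,O_{-i})=0$, the variable $S_i$ is orthogonal to every bounded function of $O_{-i}$. Put $A_1=E(S_1\mid O_{-2})$ and $A_2=E(S_2\mid O_{-1})$. Then $EA_1S_2=ES_1A_2=0$, so

$$ES_1S_2=E(S_1-A_1)(S_2-A_2)-EA_1A_2 .$$

Given $(\theta,O_3,\dots,O_n)$, the variables $A_1$ and $A_2$ are independent and identically distributed. Hence $EA_1A_2\ge0$. Also $E(S_i-A_i)^2=v_{n-1}-v_{n-2}$. The Cauchy–Schwarz inequality and exchangeability give

$$I_n\le nv_{n-1}+n(n-1)(v_{n-1}-v_{n-2}).$$

Divide by $n(n-1)$ and sum over $n=N+1,\dots,2N$. By monotonicity,

$$\frac{I_N}{2N}\le\sum_{n=N+1}^{2N}\frac{v_{n-1}}{n-1}+v_{2N-1}\le2v_{2N}.$$

This proves the first claim. The density of $Q_s^N$ is a polynomial in $s$, and its derivative has $L^1$ norm at most $I_N(s)^{1/2}$. Therefore $\mathrm{TV}(Q_0^N,Q_1^N)\le\frac12\int_0^1I_N(s)^{1/2}ds$, which gives (2). $\square$

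For the lower bounds, let $\sigma$ be uniform on the sphere. A rule with error at most $1/4$ forces $\mathrm{TV}(Q_0^N,Q_1^N)\ge1/2$. The density $\phi_{s,\theta}$ is that of Model (3) with curve $f_s=(1-s)f_0+sf_1$. Summing over $y=\pm1$ gives

$$v_n(s)=E\,\frac{\langle\Delta(\theta^TX)\rangle^2}{1-\langle f_s(\theta^TX)\rangle^2}, \tag{5}$$

where $X$ is a new covariate vector. Let $\theta,\theta'$ be independent draws from the posterior, and put $\rho=\theta^T\theta'$ and $u=n\gamma^2/p$. The numerator in (5) has expectation $E\kappa(\rho)$. The next two lemmas control $\rho$. Their probabilities include the randomness of the data.

**Lemma 1.** *Suppose the true curve $f$ satisfies $|f'|\le M\gamma$ and $|a_0(f)|\le1-1/M$. Then*

$$P(|\rho|>t)\le2e^{-pt^2/32}\qquad\text{for }t\ge16M^3u .$$

*Hence $E|\rho|^k\le C(u+p^{-1/2})^k$, where $C$ depends on $M$ and $k$.*

**Proof of Lemma 1:** Let $P_*$ be the law under which the responses have mean $a_0=a_0(f)$ and are independent of the covariates. Let $L_\theta$ be the likelihood ratio of the $n$ observations with respect to $P_*$. Then

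$$E_*L_\theta^2=(1+\chi)^n,\qquad \chi=\frac{\mathrm{Var}f(Z)}{1-a_0^2}\le M^3\gamma^2 .$$

The data have density $\bar L=\int L_\theta\,d\sigma$, and the posterior has density $F(\theta)=L_\theta/\bar L$. With norms taken in $L^r(\sigma)$,

$$E\|F\|_2=E_*\|L\|_2\le e^{n\chi/2}. \tag{6}$$

Extend $F$ by $F(x)=F(x/\|x\|)$, and let $0<\lambda\le1/4$. Suppose $V,V'$ are jointly normal standard vectors with cross-covariance $\pm\lambda I_p$. Nelson's hypercontractive inequality [12] states that $E[F(V)F(V')]\le\|F\|_{1+\lambda}^2$. Since $\|F\|_1=1$, Hölder's inequality bounds the right side by $\|F\|_2^{4\lambda}$.

The density of $(V,V')$ with respect to an independent pair is

$$(1-\lambda^2)^{-p/2}\exp\Big\{\frac{\pm2\lambda V^TV'-\lambda^2(\|V\|^2+\|V'\|^2)}{2(1-\lambda^2)}\Big\}.$$

Drop the first factor, which exceeds one, and average over the two independent radii using Jensen's inequality. With $\mu=E\|V\|$, we obtain

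$$\Big\langle\exp\frac{\lambda(\pm\mu^2\rho-\lambda p)}{1-\lambda^2}\Big\rangle\le\|F\|_2^{4\lambda}.$$

By (6) and $4\lambda\le1$, the expectation of the right side is at most $e^{2\lambda n\chi}$. Also $\mu^2\ge p-1\ge p/2$. For $t\le1$, take $\lambda=t/4$. Markov's inequality gives

$$P(\pm\rho>t)\le\exp(-pt^2/16+tn\chi/2),$$

which is at most $e^{-pt^2/32}$ when $t\ge16M^3u$. The case $t>1$ is trivial. Integrating the tail gives the moment bound. $\square$

Any unit vector $\hat\theta$ computed from the data satisfies $\langle(\theta^T\hat\theta)^2\rangle\le\|\langle\theta\theta^T\rangle\|_F=\langle\rho^2\rangle^{1/2}$. Thus Lemma 1 also shows that the direction cannot be estimated when $p\to\infty$ and $u\to0$, as claimed in Section 1.

**Lemma 2.** *If in addition $|f|\le1-1/M$, there is $C_1=C_1(M)\ge1$ such that, for all $n\ge1$,*

$$E\big(|\rho|-q(C_1n)\big)_+\le\frac1{n\gamma^2}.$$

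**Proof of Lemma 2:** Put $t_0=16M^3u$.

Case (i): $t_0\le1/2$. Then $t_0\le2t_0/(1+2t_0)=q(32M^3n)$. By Lemma 1,

$$E(|\rho|-t_0)_+\le\int_{t_0}^\infty2e^{-pt^2/32}dt\le\frac{32}{pt_0}\le\frac1{n\gamma^2}.$$

Case (ii): $t_0>1/2$. The law of $\rho$ is unchanged if $\theta$ is the true direction and $\theta'$ is one posterior draw. Let $r=(1+u)^{-1/2}$, and draw $(\theta,\tilde\theta)$ uniformly from the pairs of unit vectors at angle at most $r$. Under $P$, generate the data from $\theta$. Under $\tilde P$, generate them from $\tilde\theta$. In both cases, draw $\theta'$ from the data by the same rule.

For one observation, the $\chi^2$ divergence between the two laws is

$$E_X\frac{\{f(\theta^TX)-f(\tilde\theta^TX)\}^2}{1-f(\tilde\theta^TX)^2}\le M^3\gamma^2r^2 .$$

Since $n\gamma^2r^2\le p$, we have $\tilde E(dP/d\tilde P)^2\le e^{M^3p}$.

Under $\tilde P$, given $(\tilde\theta,\theta')$, the vector $\theta$ is uniform on a cap of angle $r$. The measure of such a cap is proportional to $\int_0^r\sin^{p-2}x\,dx$, and $x/2\le\sin x\le x$ on $[0,1]$. Thus, for $0<\tau\le1/2$,

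$$\tilde P\big(|\rho|>\cos(\tau r)\big)\le(2\tau)^{p-1}.$$

Take $2\tau=e^{-2(M^3+2)}$. The Cauchy–Schwarz inequality gives $P(|\rho|>\cos(\tau r))\le e^{-p}$, and so

$$E\big(|\rho|-\cos(\tau r)\big)_+\le r^2e^{-p}\le\frac{pe^{-p}}{n\gamma^2}\le\frac1{n\gamma^2}.$$

Finally, $u>1/(32M^3)$ in this case. For large $C_1$, it follows that

$$1-\cos(\tau r)\ge\frac{\tau^2}{3(1+u)}\ge\frac1{1+C_1u}=1-q(C_1n).\qquad\square$$

**Proof of Theorem 2:** Part (i). Under (C1), $\sum_jj^2a_j(f)^2=\|f'\|^2+\|f''\|^2\le2M^2\gamma^2$. Therefore

$$\|T_mf-T_{m'}f\|\le\sqrt2M\gamma|m-m'|\qquad\text{for }m,m'\in[-1,1]. \tag{7}$$

We first compare two curves $f,\tilde f$ satisfying (C1), ordered so that $a_1(f)\le a_1(\tilde f)$. Then $0<m_f\le m_{\tilde f}$, and both terms on the right of

$$a_1(g_{\tilde f}-g_f)=(m_{\tilde f}-m_f)\,a_1(\tilde f)+m_f\,a_1(\tilde f-f) \tag{8}$$

are nonnegative. Using (7) and $a_1(\tilde f)\ge\gamma/M$, we get

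$$\big\|(g_{\tilde f}-g_f)-T_{m_f}(\tilde f-f)\big\|\le\sqrt2M^2\,a_1(g_{\tilde f}-g_f). \tag{9}$$

In particular, $\|g_{\tilde f}-g_f\|\ge c\|T_{m_f}(\tilde f-f)\|$. Now $m_f^2\ge q(n/M^2)$, and $J(x)/x$ is nondecreasing. Hence

$$\|g_{\tilde f}-g_f\|^2\ge\frac{c}{n_*(f,\tilde f)}\qquad\text{whenever }n\ge M^2n_*(f,\tilde f). \tag{10}$$

If the two curves belong to the same regular set, (C2) gives

$$\|T_{m_f}(\tilde f-f)\|\le|a_0(\tilde f-f)|+m_f\|\tilde f-f\|\le C\{|a_0(\tilde f-f)|+m_f\,a_1(\tilde f-f)\}.$$

Together with (8) and (9), this yields

$$\|g_{\tilde f}-g_f\|\le C\,\|e(g_{\tilde f})-e(g_f)\|. \tag{11}$$

Both (10) and (11) are symmetric in the two curves.

Now let $f\in\mathcal A_j$ be the true curve. The responses are signs that are independent of the components of the covariates orthogonal to $\theta$. Thus

$$b=A\theta+n^{-1/2}\xi,\qquad EA=a_1(f),\quad\mathrm{Var}A\le1/n,\quad\xi\sim N_p(0,I_p-\theta\theta^T). \tag{12}$$

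Put $m=\theta^Tb/\|b\|$. The numbers $m$ and $m_f$ are the first coordinates of the unit vectors along

$$z=(A,\ \|\xi\|/\sqrt n)\qquad\text{and}\qquad z_0=\big(a_1(f),\ \sqrt{(p-1)/n}\big).$$

So $|m-m_f|\le2\|z-z_0\|/\|z_0\|$. Since $\|\xi\|^2\sim\chi^2_{p-1}$, we have $E\|z-z_0\|^2\le3/n$. Also $\|z_0\|\ge\gamma/M$. By (7),

$$E\|T_mf-g_f\|^2\le C/n.$$

Given the first part of the data, later observations satisfy $t_i\sim N(0,1)$ and $E(y_i\mid t_i)=T_mf(t_i)$. Hence $E\|\hat e-e(g_f)\|^2\le C/n$. The choice of $\hat f_j$ and (11) then give $E\|g_{\hat f_j}-g_f\|^2\le C/n$.

Given the first two parts, $U$ has mean $E[w(Z)T_mf(Z)]$ and variance at most $\|w\|^2/n$. Moreover $\|w\|\le\|D\|$. By Chebyshev's inequality, there is $C_2=C_2(M)$ such that, with probability at least $3/4$,

$$\|g_{\hat f_j}-g_f\|\le C_2/\sqrt n\qquad\text{and}\qquad|U-u_j|\le C_2\|D\|/\sqrt n .$$

On the other hand,

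$$u_1-u_0=E[wD]\ge\tfrac12E\big[D^2\,1\{|D|\ge\|D\|/2\}\big]\ge\tfrac38\|D\|^2 .$$

Apply (10) with $\tilde f=\hat f_{1-j}$, noting that $n_*\ge1/4$ always. If the constant in the theorem is large enough, then $\sqrt n\|D\|>6C_2+1$ on the event above. The algorithm then does not stop in Step 2(b), and $|U-u_j|<(u_1-u_0)/2$. So it selects $\mathcal A_j$.

Part (ii). Each $f_s$ satisfies the conditions of Lemma 2, and the denominator in (5) is at least $1/M$. We have $\kappa(\rho)\le\kappa(|\rho|)$. On $[0,1]$, the function $\kappa$ is nondecreasing with slope at most $\sum_jj\delta_j^2=\|\Delta'\|^2\le4M^2\gamma^2$. Lemma 2 gives

$$v_n(s)\le M\Big\{\kappa\big(q(C_1n)\big)+\frac{4M^2}{n}\Big\}\le\frac{M\{J(C_1n)+4M^2\}}{n}.$$

Take $n=\lfloor n_*/C_1\rfloor$, and suppose a rule with $N$ observations has error at most $1/4$. If $2N>n$, then $N>n_*/(2C_1)$. Otherwise $n\ge2$ and $v_n(s)\le C/n$, so (2) gives $1/2\le(CN/n)^{1/2}$. In both cases $N\ge cn_*$. $\square$

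**Lemma 3.** *Suppose $f_0,f_1:\mathbb R\to[-1,1]$ satisfy the conditions of Lemma 1, $\delta_0=\dots=\delta_{k-1}=0$ and $\|\Delta\|\le M\gamma^k$. Then, with $C$ depending on $M$ and $k$,*

$$v_n(s)\le\frac{C\gamma^{2k}}{s(1-s)}\,\min\Big\{1,\ \frac{n\gamma^2}{p}+\frac1{\sqrt p}\Big\}^k .$$

**Proof of Lemma 3:** Condition on the data and put $\bar f(x)=\langle f_s(\theta^Tx)\rangle$. Its mean over $X$ is $a_0(f_s)$, and

$$\|\nabla\bar f(x)\|^2=\langle\rho\,f_s'(\theta^Tx)f_s'(\theta'^Tx)\rangle\le M^2\gamma^2\langle|\rho|\rangle .$$

Let $\mathcal E$ be the event $|\bar f(X)-a_0(f_s)|>1/(2M)$. By Gaussian concentration, its conditional probability is at most

$$2\exp\Big\{-\frac{1}{8M^4\gamma^2\langle|\rho|\rangle}\Big\}\le C\gamma^{2k}\langle|\rho|^k\rangle .$$

For fixed $X$, the ratio in (5) is the variance of a mean-zero score with values in $[-1/(1-s),1/s]$. It is therefore at most $1/\{s(1-s)\}$, and we use this bound on $\mathcal E$. Outside $\mathcal E$, the denominator is at least $1/(2M)$. The numerator has expectation $E\kappa(\rho)\le\|\Delta\|^2E|\rho|^k$. Thus $s(1-s)v_n(s)\le C\gamma^{2k}E|\rho|^k$. Now apply Lemma 1 and $|\rho|\le1$. $\square$

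**Lemma 4.** *Let $G_0$ be the inverse logit link, and let $G_1$ and $k$ be as in Theorem 3. For real $\alpha_0,\alpha_1$ and positive $\lambda_0,\lambda_1$, the function*

$$\Psi(x)=2G_1(\alpha_1+\lambda_1x)-2G_0(\alpha_0+\lambda_0x)$$

*has at most $k$ real zeros, counted with multiplicity.*

**Proof of Lemma 4:** Each case uses Rolle's theorem with multiplicities.

Case (i): cloglog. The function $\psi=G_0^{-1}\circ G_1$ has $\psi'(x)=z/(1-e^{-z})$ with $z=e^x$. Hence $\psi''>0$, and $\psi$ meets any line at most twice.

Case (ii): cauchit. Here $\psi(x)=G_1^{-1}(G_0(x))=\tan(\pi z/2)$ with $z=\tanh(x/2)$, and

$$\psi''/\psi'=\tfrac\pi2(1-z^2)\tan(\pi z/2)-z .$$

The expansion $\tan(\pi z/2)=(4z/\pi)\sum_{l=1,3,5,\dots}(l^2-z^2)^{-1}$ shows that this odd function is at least $z$ for $z>0$. So $\psi''$ has one simple zero, and $\psi$ meets any line at most three times.

Case (iii): probit. Consider the logarithm of the ratio of the two positive terms whose difference is $\Psi'$. Its third derivative is a nonzero multiple of $G_0''(\alpha_0+\lambda_0x)$, which has one simple zero. Thus $\Psi'$ has at most four zeros. Since $\Psi$ vanishes at both $\pm\infty$, it has at most three. $\square$

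**Proof of Theorem 3:** We first check regularity. All four inverse links have $G'>0$ and bounded derivatives up to order three. Since $a_1(f)=2\ell\,EG'(\alpha+\ell Z)$, Condition (C1) holds with $M$ depending on $B$. The map $(\alpha,\ell)\mapsto(a_0,a_1)$ has Jacobian

$$2E\big[G'(\alpha+\ell Z)\,(1,Z)^T(1,Z)\big],$$

which is uniformly positive definite on the convex set $[-B,B]\times[0,B]$. Its inverse is therefore Lipschitz. The map $(\alpha,\ell)\mapsto f$ is Lipschitz into $L^2$, so (C2) holds.

For the upper bound, take any pair of curves from the two sets. Then $\Delta(t)=\Psi(\gamma t)$, with $|\alpha_0|,|\alpha_1|\le B$ and $\lambda_0,\lambda_1\in[1/B,B]$. Moreover,

$$\sqrt{j!}\;\delta_j/\gamma^j=E\Psi^{(j)}(\gamma Z),\qquad j=0,\dots,k. \tag{13}$$

The right sides are continuous on the compact parameter set obtained by allowing $\gamma\in[0,1]$. We claim that they never vanish together.

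At $\gamma=0$, their joint vanishing would give $\Psi$ a zero of multiplicity $k+1$, contrary to Lemma 4. For $\gamma>0$, Lemma 4 shows that $\Delta$ has at most $k$ sign changes. Some polynomial $P$ of degree at most $k$ then satisfies $E[P(Z)\Delta(Z)]>0$, so one of $\delta_0,\dots,\delta_k$ is nonzero.

By compactness, $|\delta_j|\ge c\gamma^j$ for some $j\le k$. For this $j$ we have $J(n)\ge cn\gamma^{2j}\min(1,n\gamma^2/p)^j$. Hence

$$n_*\le C\{\gamma^{-2j}+(p/\gamma^4)^{j/(j+1)}\}.$$

The right side is nondecreasing in $j$, and Theorem 2(i) gives the upper bound.

For the lower bound, let $G_1(\alpha_1)=1/2$ and $f_1(t)=2G_1(\alpha_1+\varepsilon\gamma t)-1$, where $\varepsilon$ is a small absolute constant. Then $a_0(f_1)=O(\varepsilon\gamma)$ and $a_1(f_1)\asymp\varepsilon\gamma$. For the logit link, the map $(\alpha,\ell)\mapsto(a_0,a_1)$ fixes the origin and has Jacobian $I_2/2$ there. The inverse function theorem gives a logit curve $f_0$ with $\delta_0=\delta_1=0$, intercept $O(\varepsilon\gamma)$ and slope $\ell\asymp\varepsilon\gamma$. Both curves lie in their sets when $B\ge B_0$.

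For the probit and cauchit links, $a_0(f_1)=0$, which forces the logit intercept to be zero. Both curves are then odd, so $\delta_2=0$ as well. In every case $\delta_j=0$ for $j<k$, and hence $\|\Delta\|\le\|\Delta^{(k)}\|\le C\gamma^k$.

Apply (2) and Lemma 3 with $n=2N$, noting that $\{s(1-s)\}^{-1/2}$ is integrable. A successful rule must satisfy

$$N\gamma^{2k}\min\big\{1,\ N\gamma^2/p+p^{-1/2}\big\}^k\ge c .$$

This forces $N\ge c\gamma^{-2k}$. It also forces either $N\ge c(p/\gamma^4)^{k/(k+1)}$ or $N\ge c(p/\gamma^4)^{k/2}$. The latter implies the former because $p/\gamma^4\ge1$. $\square$

**Proof of Theorem 4:** The logistic distribution is the law of $SZ$, where $S$ is a positive nondegenerate variable independent of $Z$ [13]. Thus both models can be written as $y=\mathrm{sgn}(X^T\beta+SZ)$, with $S\equiv1$ for probit.

Put $\ell^2=\beta^T\Sigma\beta$ and $R=\ell/(\ell^2+S^2)^{1/2}$. Condition on $b$, and let $m$ be the correlation between $\eta=X^Tb$ and $X^T\beta$. Given $S$, the variables $\eta$ and $X^T\beta+SZ$ are jointly normal with correlation $mR$. Sheppard's formula for orthant probabilities and the linearity of normal regression give

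$$E[y\,\mathrm{sgn}(\eta)]=\frac2\pi E\arcsin(mR),\qquad\frac{E(y\eta)}{E|\eta|}=m\,ER .$$

So $W$ estimates $W_0=\sin\{E\arcsin(mR)\}-m\,ER$.

Scale $\eta$ to have variance one. The sample means of $y\,\mathrm{sgn}(\eta)$, $y\eta$ and $|\eta|$ each have variance at most $1/n$. The ratio in $W$ lies in $[-1,1]$. Its error is therefore at most $\sqrt{\pi/2}$ times the sum of the absolute errors of the last two means. Hence

$$E(W-W_0)^2\le(\pi/2+\sqrt{2\pi})^2/n,\qquad P(|W-W_0|>12/\sqrt n)<0.12 .$$

Under probit, $W_0=0$, which proves the claim in that case.

Under logit, suppose $m>0$. The Taylor coefficients of $\arcsin$ are nonnegative. Applying Jensen's inequality term by term gives

$$E\arcsin(mR)-\arcsin(m\,ER)\ge\frac{m^3}6\{ER^3-(ER)^3\}\ge\frac{m^3}6\,ER\cdot\mathrm{Var}R\ge cm^3\gamma^3 .$$

The last step uses $\gamma/B\le\ell\le B$ and the nondegeneracy of $S$. Also,

$$E\arcsin(mR)\le E\arcsin\{B/(B^2+S^2)^{1/2}\}<\pi/2,$$

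so the derivative of the sine is bounded below on the relevant interval. Thus $W_0\ge cm^3\gamma^3$.

It remains to bound $m$. Rescale so that the eigenvalues of $\Sigma$ lie in $[1,B]$, and put $\theta=\Sigma^{1/2}\beta/\ell$. Then $d=\Sigma^{-1/2}b$ has the form (12), with $a_1(f)\asymp\gamma$, and $m=\theta^T\Sigma d/\|\Sigma d\|$. With probability at least $0.9$,

$$|A-a_1(f)|\le C/\sqrt n,\qquad|\theta^T\Sigma\xi|\le C,\qquad\|\xi\|\le C\sqrt p .$$

Since $n\gamma^2$ is large, these bounds give $m\ge c\min\{1,(n\gamma^2/p)^{1/2}\}$. Under the stated sample size, with a large enough constant,

$$\sqrt n\,W_0\ge c\min\{\sqrt n\,\gamma^3,\ n^2\gamma^6p^{-3/2}\}>24 .$$

The error probability is therefore at most $0.1+0.12$.

The logit and probit curves used for the lower bound in Theorem 3 have zero intercepts and $\Sigma=I_p$. That bound thus applies here as well. $\square$

**Proof of Theorem 5:** Use the pair $f_0,f_1$ from the lower bound in Theorem 3, and put $n=N/K$. For fixed $\theta$, the reports are independent. By rotation invariance their laws do not depend on $\theta$. Under $f_j$, they therefore have the same joint law as when the $K$ blocks are drawn independently from $Q_j^n$.

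The family $(Q_s^n)^{\otimes K}$ has Fisher information $KI_n(s)$, which is at most $4Nv_{2n}(s)$ by Theorem 1. As in (2), a successful rule requires $\int_0^1\{Nv_{2n}(s)\}^{1/2}ds\ge1/2$. By Lemma 3,

$$N\gamma^{2k}\Big(\frac{N\gamma^2}{Kp}+\frac1{\sqrt p}\Big)^k\ge c .$$

Keeping the larger of the two terms in parentheses gives the stated bound. $\square$
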